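# A PROJECTED HESSIAN THRESHOLD FOR FALSE MINIMIZERS IN SYSTEMS OF NONLINEAR EQUATIONS AND LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A system of equations and inequalities can be attacked by minimizing the squared violation of the inequalities subject to the equations. This problem may have false minimizers, that is, strict local minimizers that are not global. For smooth equations whose Jacobian has full rank on their solution set $M$, we determine exactly how many linear inequalities can be imposed before false minimizers become possible. Suppose further that $M$ is connected, and that either $M$ is compact or the equations are analytic with some nonsingular projected Hessian. Then this threshold equals the least positive index of a nonsingular projected Hessian, whenever that index is at least two. Under the same assumptions, it is at most half the dimension of $M$ unless $M$ bounds a convex set. For compact $M$, it is also the threshold beyond which the solution set of the system can be disconnected.

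2020 Mathematics Subject Classification. Primary 90C26, 65K05; Secondary 53C42, 58E05.

**1. Introduction.** Local methods for feasibility problems reduce a measure of the constraint violation. When such a method stops at an infeasible point, the user does not know whether the system is inconsistent or the method has been trapped. It is therefore useful to know which systems have no traps.

We study the system

$$F(x)=0,\qquad G(x)\le 0, \tag{1.1}$$

where $x\in\mathbb R^n$, $F=(f_1,\dots,f_m)^T$ with $1\le m<n$, and $G=(g_1,\dots,g_p)^T$. The mapping $F$ is smooth, and its Jacobian has full rank on $M=\{x:F(x)=0\}$. The inequalities are linear, $G(x)=Ax-b$.

Let $W(x)$ be the diagonal matrix whose $i$th entry is $1$ if $g_i(x)\ge0$ and $0$ otherwise (Dennis, El-Alem, and Williamson [7]). El-Alem, Abdel-Aziz, and El-Bakry [8] apply a projected Hessian Gauss-Newton algorithm to the problem

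$$\text{minimize }\ \varphi(x)=\tfrac12\|W(x)G(x)\|^2,\quad\text{subject to }F(x)=0. \tag{1.2}$$

They allow any number of inequalities, and they close with the warning that a stationary point of (1.2) need not solve (1.1). We call a strict local minimizer of (1.2) that is not global a *false minimizer*, and we ask the following question. *Given the equations, how many inequalities does it take to create a false minimizer?*

The answer is $\kappa+1$, where $\kappa$ is defined in (2.4) from the projected Hessians of $F$ (Theorem 3.8). The trap built with $\kappa+1$ inequalities survives small perturbations and every choice of positive weights in $W$. The definition of $\kappa$ contains a global condition. Our main result is that this condition can be removed: under assumption (A3) below, $\kappa$ is the least positive index of a nonsingular projected Hessian, provided that this index is at least two (Theorem 3.9). We also show that, for compact $M$, the number $\kappa$ governs the connectedness of the solution set of (1.1) (Theorem 3.10). Under (A3), it takes no value strictly between $(n-m)/2$ and $n-m$ (Theorem 3.12).

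The closest result in optimization that we know is due to Song and Xia [15]. They minimize a linear function over the $\ell\times k$ matrices with orthonormal columns, subject to $j$ linear constraints. They show that the convex relaxation is exact if $j\le\ell-k$. If $j\le\ell-k-1$, they show under a constraint qualification that the second-order necessary conditions imply global optimality. For these equations $\kappa=\ell-k$, and our theory supplies the corresponding number, together with a converse, for every regular system of equations. Chandrasekaran, Duff, Rodriguez, and Shu [5] give a general topological condition that is sufficient for an exact convex relaxation, but it does not exclude nonglobal local minimizers.

In geometry, the case of one inequality and compact $M$ is the classical two-piece property of Banchoff [3] and Kuiper [12]. Luan and Tam [13] recently used that property to study the convexity of planar images. Other borrowed ideas are credited where they are used.

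We use the following notation. We put $d=n-m$. The vector of ones is $e$, and $e_i$ is the $i$th unit vector. The index of a symmetric matrix $H$ is the number of its negative eigenvalues, and $\nu(H)$ is the number of its nonpositive eigenvalues. Neighborhoods, boundaries, and level sets are taken in $M$ unless another space is named. Norms are Euclidean.

**2. Projected Hessian framework.** Let the columns of $Z=Z(x)$ be an orthonormal basis of the null space of $\nabla F(x)^T$, which is the tangent space of $M$ at $x$. With a *pair* $(x,\lambda)\in M\times\mathbb R^m$ we associate a projected Hessian and an affine function,

$$H(x,\lambda)=Z^T\Big(\sum_{i=1}^m\lambda_i\nabla^2f_i(x)\Big)Z,\qquad h_{x,\lambda}(y)=-\lambda^T\nabla F(x)^T(y-x). \tag{2.1}$$

The restriction of $h_{x,\lambda}$ to $M$ has a critical point at $x$, with Hessian $H(x,\lambda)$. Up to an additive constant, every affine function with a critical point on $M$ has this form. We call the pair *supporting* if $h_{x,\lambda}\ge0$ on $M$.

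A point $x\in M$ is stationary for (1.2) if there is a multiplier $\lambda$ with

$$A^TW(x)G(x)+\nabla F(x)\lambda=0. \tag{2.2}$$

At such a point we set

$$B=Z^TA^TW(x)AZ+H(x,\lambda). \tag{2.3}$$

The first term is the projected Gauss-Newton Hessian of [8]. If no $g_i(x)$ vanishes, then $B$ is the Hessian of $\varphi$ on $M$.

The two numbers studied in this paper are

$$\kappa=\min\{\nu(H(x,\lambda)):\ (x,\lambda)\text{ is not supporting}\}, \tag{2.4}$$

$$\iota=\min\{j\ge1:\ \text{some }H(x,\lambda)\text{ is nonsingular and has index }j\}, \tag{2.5}$$

where $\min\emptyset=\infty$. The number $\iota$ involves only the first and second derivatives of $F$ at individual points. A pair whose projected Hessian has positive index is not supporting, so

$$\kappa\le\iota. \tag{2.6}$$

If every pair is supporting, then replacing $\lambda$ by $-\lambda$ shows that every $h_{x,\lambda}$ vanishes on $M$, and $M$ is an affine subspace. In all other cases $\kappa\le d$.

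A smooth function is a *Morse function* if its Hessian is nonsingular at every critical point. We need two standard facts.

**(M1)** Almost every linear function restricts to a Morse function on a given submanifold of a Euclidean space [9, Chapter 1, Section 7].

**(M2)** Let $\rho$ be a Morse function on a manifold $Y$, and let all the sets $\{\rho\le t\}$ be compact. Then $Y$ has the homotopy type of a CW complex with one cell of dimension $j$ for each critical point of index $j$. For a regular value $t$, the same holds for $\{\rho\le t\}$ and the critical points in it [14, Theorem 3.5 and its proof].

Finally, a space is *$k$-acyclic* if it is nonempty and its reduced singular homology vanishes in degrees $0,\dots,k$. Thus $(-1)$-acyclic means nonempty, and $0$-acyclic means nonempty and path connected.

**3. Threshold analysis.** Assumptions (A1) and (A2) are in force throughout. Assumption (A3) is used only where it is named.

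**(A1)** The mapping $F$ is of class $C^\infty$ on $\mathbb R^n$, and $M$ is not empty.

**(A2)** The rank of $\nabla F(x)$ is $m$ at every $x\in M$.

**(A3)** The set $M$ is connected. In addition, either $M$ is compact or the pairs with nonsingular $H(x,\lambda)$ are dense in $M\times\mathbb R^m$.

If $F$ is real analytic and $M$ is connected, then $\det H$ is analytic on a connected manifold, so a single nonsingular projected Hessian gives (A3). Under (A3) a nonsingular projected Hessian always exists, by (M1) in the compact case. Hence $\iota\le d$.

**3.1. Preparatory lemmas.** We begin with a dimension count at stationary points. Counts of this kind, and their combination with generic data, are familiar from low-rank semidefinite programming; see [4].

**LEMMA 3.1.** *Let $x$ be a stationary point of (1.2) that is not a global minimizer. Then $A^TW(x)G(x)\ne0$ and*

$$\nu(B)\ge\kappa+1-\operatorname{rank}(W(x)A). \tag{3.1}$$

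**PROOF.** Put $W=W(x)$ and $\mu=WG(x)$. Then $\mu\ge0$ and $\mu\neq0$. By (2.2), for all $y$,

$$\|\mu\|\,\|W(y)G(y)\|\ge\mu^TG(y)=\|\mu\|^2+h_{x,\lambda}(y).$$

If $(x,\lambda)$ were supporting, $x$ would be a global minimizer. Hence it is not supporting, $\lambda\ne0$, and $A^T\mu=-\nabla F(x)\lambda\ne0$.

This nonzero vector lies in the row space of $WA$ and is annihilated by $Z^T$. Therefore $\operatorname{rank}(WAZ)\le\operatorname{rank}(WA)-1$. The quadratic form of $H(x,\lambda)$ is nonpositive on a subspace of dimension at least $\kappa$, and it agrees with that of $B$ on the null space of $WAZ$. Intersecting the two subspaces gives (3.1). □

The next lemma removes degeneracy while keeping a given bound on the rank of $A$.

**LEMMA 3.2.** *Fix $P\in\mathbb R^{p\times q}$. For almost every $(L,b)\in\mathbb R^{q\times n}\times\mathbb R^p$, problem (1.2) with $A=PL$ has the following property. At every stationary point with $A^TW(x)G(x)\ne0$, no $g_i(x)$ vanishes and $B$ is nonsingular.*

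**PROOF.** Cover $M$ by countably many open sets on which $Z(x)$ can be chosen smoothly. Fix one of them, and fix a diagonal $0$-$1$ matrix $D$. Put

$$\omega=P^TD(PLx-b),\qquad \Gamma(x,L,b)=Z(x)^TL^T\omega,$$

and work on the open set of triples $(x,L,b)$ where $\omega\ne0$. For $w\in\mathbb R^d$, the variation

$$\delta L=\omega(Zw)^T/\|\omega\|^2,\qquad \delta b=P\,\delta L\,x$$

leaves $G(x)$ and $\omega$ unchanged, and it changes $\Gamma$ by $w$. A variation of $b_i$ changes $g_i(x)$. So $\Gamma$ and each $(\Gamma,g_i)$ are submersions.

By the transversality theorem [9, Chapter 2, Section 3], for almost every $(L,b)$, zero is a regular value of these mappings as functions of $x$. Since $(\Gamma,g_i)$ maps a $d$-dimensional manifold into $\mathbb R^{d+1}$, it has no zeros. A stationary point as in the statement is a zero of $\Gamma$ with $D=W(x)$ and $\omega\neq0$. The derivative of $\Gamma$ along $M$ at that point is $B$. □

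We now construct the trap. A *violation measure* is a continuous function $\psi$ on $[0,\infty)^p$ that is nondecreasing in each variable and strictly increasing along each coordinate axis. Every $\ell_q$-norm, $1\le q\le\infty$, with positive weights is an example.

**LEMMA 3.3.** *Suppose that $(x,\lambda)$ is not supporting, and let $p=\nu(H(x,\lambda))+1$. There are an affine mapping $G$ with $p$ components, a point $z\in M$ with $G(z)<0$, and a compact neighborhood $N$ of $x$ with the following properties.*

(a) *The point $x$ is a false minimizer, with $G(x)>0$ and $B$ positive definite.*

(b) *The set $\{y\in M:G(y)\le G(x)\}$ is disconnected.*

(c) *The set $N$ contains no solution of (1.1), but for every violation measure $\psi$ it contains a local minimizer of $\psi(W(y)G(y))$ on $M$. This property and the inequality $G(z)<0$ persist under continuous perturbations of $G$ that are small enough on $N\cup\{z\}$.*

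**PROOF.** Write $h=h_{x,\lambda}$ and $H=H(x,\lambda)$, and choose $z\in M$ with $h(z)<0$. Split the tangent space at $x$ as $T_-\oplus T_+$, according to the nonpositive and the positive eigenvalues of $H$. The space $\Sigma=\{\eta\in\mathbb R^p:e^T\eta=0\}$ has the same dimension as $T_-$.

Since $h(z)\ne0$, the vector $z-x$ is not tangent at $x$. Hence there is a linear mapping $L:\mathbb R^n\to\Sigma$ that is isometric on $T_-$ and vanishes on $T_+$ and on $z-x$. For small $\varepsilon>0$, define

$$G(y)=(\varepsilon+h(y))\,e+L(y-x). \tag{3.2}$$

Then $G(z)=(\varepsilon+h(z))e<0$ and $G(x)=\varepsilon e$. Because $L^Te=0$, the point $x$ is stationary with multiplier $\varepsilon p\lambda$, and

$$B=Z^TL^TLZ+\varepsilon pH.$$

The first term represents the orthogonal projection onto $T_-$. Thus $B$ is positive definite for small $\varepsilon$, which proves (a).

As coordinates on $M$ near $x$, take $\eta=L(y-x)$ and the orthogonal projection $w$ of $y-x$ onto $T_+$. By Taylor's theorem, $h\ge K_1\|w\|^2-K_2\|\eta\|^2$ near $x$, with positive constants $K_1$ and $K_2$. Also, $\max_i\eta_i\ge\|\eta\|/p$ on $\Sigma$. Hence there is a closed coordinate ball $N$, independent of $\varepsilon$, on which

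$$\gamma(y):=h(y)+\max_i\eta_i>0\qquad\text{for }y\ne x .$$

Since $\max_ig_i=\gamma+\varepsilon$, the point $x$ is isolated in the set in (b). That set also contains $z$, which proves (b).

Let $\delta>0$ be the minimum of $\gamma$ on $\partial N$. Let $y_i\in N$ have coordinates $\eta=2\varepsilon(pe_i-e)$ and $w=0$, so that $h(y_i)=O(\varepsilon^2)$. For small $\varepsilon$ we have

$$\max_ig_i>0\ \text{ on }N,\qquad \max_ig_i>\delta\ \text{ on }\partial N,\qquad g_i(y_i)<\delta,\qquad g_l(y_i)<0\ \ (l\ne i). \tag{3.3}$$

If $y\in\partial N$ and $g_i(y)>\delta$, then

$$\psi(W(y)G(y))\ge\psi(\delta e_i)>\psi(W(y_i)G(y_i)).$$

So the minimum over $N$ is attained in the interior of $N$. This argument uses only (3.3), which is stable under small perturbations. This proves (c). □

The next two lemmas pass from local to global information. The role of index one is well known for compact manifolds, for example from Atiyah [2]. The difficulty here is that $M$ may be unbounded.

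**LEMMA 3.4.** *Let $\rho$ be a Morse function on a manifold $Y$, with no critical point of index one. Let $C$ be a relatively compact component of $\{\rho<t\}$. Then*

(a) *$C$ contains exactly one local minimizer of $\rho$;*

(b) *for all $t'>t$ close enough to $t$, the component of $\{\rho<t'\}$ that contains $C$ is relatively compact.*

**PROOF.** We have $\rho=t$ on $\partial C$, so (M2) applies to $1/(t-\rho)$ on $C$. A connected CW complex without cells of dimension one has exactly one vertex. This gives (a).

A point of $\partial C$ is not a local minimizer, so it is either regular or critical of index at least two. By the implicit function theorem or the Morse lemma, it has a neighborhood in which $\{\rho<t\}$ is connected and is dense in $\{\rho\le t\}$. Hence $\overline C$ is open in $\{\rho\le t\}$.

Choose a compact neighborhood $V$ of $\overline C$ with $V\cap\{\rho\le t\}=\overline C$. For $t'$ close to $t$ we have $\rho>t'$ on $\partial V$, so the component in (b) stays in $V$. □

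**LEMMA 3.5.** *Let $M$ be connected and let $\iota\ge2$. If $H(x,\lambda)$ is positive definite, then $(x,\lambda)$ is supporting.*

The proof grows a cap around $x$, as in van Heijenoort's theorem on locally convex hypersurfaces [16]. No local convexity is available, so we control the cap by Morse theory on a pencil of hyperplanes.

**PROOF.** Write $h=h_{x,\lambda}$. A counterexample would persist, with a nearby point $x$, under a small change in the linear part of $h$. By (M1), we may therefore assume that $h$ is a Morse function on $M$.

For $c>0$, let $C(c)$ be the component of $\{h<c\}$ that contains $x$. By the Morse lemma, there is $\delta>0$ such that $C(3\delta)$ is a bounded coordinate ball and $N=\overline{C(2\delta)}$ is a smaller closed ball. Moreover, $h\ge0$ on $N$ and $h=2\delta$ on $\partial N$.

*Claim.* Let $c>2\delta$ be a regular value of $h$ for which $C(c)$ is bounded. Let $g$ be an affine function with $g(x)<0$ and $g>0$ on $\partial N$. Then $g\ge0$ on $C(c)\setminus N$.

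The conditions on $g$ are open, so it is enough to prove the claim for almost every such $g$. Put

$$Y=C(c),\qquad \rho=\frac{g}{c-h}\ \text{ on }Y.$$

The function $\rho$ is a linear function of the embedding $y\mapsto(y,1)/(c-h(y))$. By (M1) and Sard's theorem, we may assume that $\rho$ is a Morse function and that zero is a regular value of $g$ on $\{h=c\}$.

If $y$ is a critical point of $\rho$ with value $t$, then the affine function

$$g-t(c-h)=(\rho-t)(c-h)$$

has a critical point on $M$ at $y$. Its Hessian is a positive multiple of that of $\rho$. Since $\iota\ge2$, the function $\rho$ has no critical point of index one.

For $t\ge0$, let $Y_t$ be the component of $\{\rho<t\}$ that contains $x$. Then $Y_0\subset N$. If $Y_t$ is relatively compact in $Y$, then

$$Y_t\cap\{g<0\}=Y_0. \tag{3.4}$$

Indeed, a second component of $\{\rho<0\}$ inside $Y_t$ would contain a second local minimizer, contrary to Lemma 3.4(a).

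Let $t_*$ be the supremum of the $t$ for which $Y_t$ is relatively compact in $Y$, and suppose that it is finite. By Lemma 3.4(b), $t_*>0$ and $Y_{t_*}$ is not relatively compact in $Y$. Since $Y$ is bounded and $M$ is closed, $Y_{t_*}$ has a limit point $z\in M$ with $h(z)=c$.

The set $Y_{t_*}$ is the union of the $Y_t$ with $t<t_*$, so it satisfies (3.4). Thus $0\le g<t_*(c-h)$ on $Y_{t_*}\setminus N$, and therefore $g(z)=0$. By our regularity assumptions, $u=g$ and $v=c-h$ are two of the coordinates of a chart centered at $z$. In a small coordinate ball disjoint from $N$, consider the wedge

$$\{v>0,\ u<t_*v\}.$$

It is connected and meets $Y_{t_*}$, so it is contained in $Y_{t_*}$. But it contains points with $g<0$, which contradicts (3.4).

Hence $t_*=\infty$. The sets $Y_t$ exhaust the connected manifold $Y$, so (3.4) proves the claim.

Now choose $\varepsilon>0$ with $\varepsilon\|y-x\|<\delta$ on $N$. Apply the claim to $g(y)=h(y)-\delta-a^T(y-x)$ for all $a$ with $\|a\|\le\varepsilon$. For every $c$ as in the claim, we obtain

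$$h(y)\ge\delta+\varepsilon\|y-x\|\qquad\text{on }C(c)\setminus N. \tag{3.5}$$

Let $c_*\ge3\delta$ be the supremum of the $c$ for which $C(c)$ is bounded. Suppose that it is finite. Then $C(c_*)$ is the union of the sets $C(c)$ over the regular values $c<c_*$, so it is bounded by (3.5). Lemma 3.4(b) now contradicts the definition of $c_*$.

Thus $c_*=\infty$. Since $M$ is connected, (3.5) holds on all of $M\setminus N$, and $h\ge0$ on $M$. □

The last two lemmas allow us to handle singular projected Hessians when $M$ is compact. We study a system through the convex combinations of its inequalities, as Agrachev and Lerario [1] do for quadratic systems. The bisection device comes from the homological proof of the Jordan separation theorem [10, Proposition 2B.1].

**LEMMA 3.6.** *Let $u_0$ and $u_1$ be continuous functions on a space $Y$, and put $U_t=\{(1-t)u_0+tu_1<0\}$. If $k\ge0$ and $U_t$ is $k$-acyclic for every $t\in[0,1]$, then $U_0\cap U_1$ is $(k-1)$-acyclic.*

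**PROOF.** For an interval $J=[a,b]\subset[0,1]$, put $V_J=U_a\cap U_b$. Let $c$ be its midpoint, and let $J'$ and $J''$ be its halves. Since the defining function is affine in $t$,

$$V_{J'}\cap V_{J''}=V_J,\qquad V_{J'}\cup V_{J''}=U_c .$$

We use augmented chains, so that $\widetilde H_{-1}$ is nonzero exactly for the empty set. For $-1\le i\le k-1$ we have $\widetilde H_{i+1}(U_c)=0$. By the Mayer-Vietoris sequence, the mapping

$$\widetilde H_i(V_J)\longrightarrow\widetilde H_i(V_{J'})\oplus\widetilde H_i(V_{J''})$$

is injective.

A nonzero class in $\widetilde H_i(V_{[0,1]})$ therefore stays nonzero in $V_{J_l}$, for a sequence of nested intervals $J_l$ that shrink to a point $t$. The open sets $V_{J_l}$ increase to $U_t$. A cycle that represents the class bounds a chain in $U_t$. This chain has compact support, so it lies in some $V_{J_l}$, which is a contradiction. □

**LEMMA 3.7.** *Let $M$ be compact and let $s\ge1$. Suppose that almost every linear function has exactly one critical point of index less than $s$ on $M$. Then the following hold for every affine $G$.*

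(a) *If $p\le s$, the solution set of (1.1) is connected or empty.*

(b) *If $p\le s+1$, either (1.1) has a solution or some convex combination of $g_1,\dots,g_p$ is positive on $M$.*

**PROOF.** We first show that a nonempty set $U=\{y\in M:g(y)<0\}$, with $g$ affine, is $(s-1)$-acyclic. Let $K\subset U$ be nonempty and compact, and write $\max_Kg=-3\delta$. Choose an affine function $\tilde g$ within $\delta$ of $g+2\delta$ on $M$. By (M1) and the hypothesis, we can arrange that $\tilde g$ is a Morse function, that it has exactly one critical point of index less than $s$, and that zero is a regular value. Then

$$K\subset\{\tilde g\le0\}\subset U.$$

By (M2), the middle set has the homotopy type of a complex with one vertex and no other cell of dimension less than $s$. Hence every reduced cycle of degree less than $s$ in $U$ is a boundary in $U$.

Next, suppose that every convex combination of the $g_i$ is negative somewhere on $M$. We claim that, for $1\le q\le s+1$, the subset of $M$ on which $q$ given convex combinations are all negative is $(s-q)$-acyclic. The case $q=1$ has just been proved. To pass from $q$ to $q+1$, apply Lemma 3.6 to the last two combinations, with $Y$ the subset of $M$ on which the first $q-1$ are negative. In particular, $\{G<0\}$ is $(s-p)$-acyclic when $p\le s+1$.

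Finally, suppose only that no convex combination of the $g_i$ is positive on all of $M$. This is certainly true if (1.1) has a solution. For every $\varepsilon>0$, the previous paragraph applies to $G-\varepsilon e$. So the sets $\{G<\varepsilon e\}$ are nonempty if $p\le s+1$, and connected if $p\le s$. Their closures are nested compact sets whose intersection is the solution set of (1.1). Both assertions follow. □

**3.2. Threshold theorems.** Our first theorem shows that $\kappa$ is the exact threshold. It needs neither compactness nor connectedness.

**THEOREM 3.8.** *Assume (A1) and (A2).*

(a) *For every $p$ and every affine $G$, each false minimizer $x$ satisfies*

$$\operatorname{rank}(W(x)A)\ge\kappa+1. \tag{3.6}$$

*In particular, there is no false minimizer if $p\le\kappa$.*

(b) *If $M$ is not an affine subspace, then some solvable system with $\kappa+1\le d+1$ inequalities has a false minimizer. It can be chosen to have all the properties in Lemma 3.3.*

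(c) *For every $p$ and almost every $(A,b)$, the matrix $B$ has at least $\kappa+1-\operatorname{rank}(W(x)A)$ negative eigenvalues at each stationary point $x$ that is not a global minimizer.*

(d) *Let $x$ be a local minimizer of (1.2), not necessarily strict. If $W(x)$ has at most $\kappa$ nonzero entries and $H(x,\lambda_0)$ is positive definite for some $\lambda_0$, then $x$ is a global minimizer.*

**PROOF.** Part (b) is Lemma 3.3, applied to a pair that attains (2.4). Part (c) follows from Lemmas 3.1 and 3.2 with $P=I$.

For (a), let $x$ be a false minimizer with $q=\operatorname{rank}(W(x)A)\le\kappa$. Delete the inequalities with $g_i(x)<0$. This does not change $\varphi$ near $x$ and does not increase it elsewhere, so $x$ remains a false minimizer. Now $A=PL$ with $P\in\mathbb R^{p\times q}$, where $q\ge1$ because $\varphi$ is not constant.

Choose $z\in M$ with $\varphi(z)<\varphi(x)$, and a compact neighborhood $N$ on which $x$ is the only minimizer. Perturb $(L,b)$ slightly to data for which the conclusion of Lemma 3.2 holds. The new objective attains its minimum over $N$ at an interior point, and this minimum exceeds its value at $z$. By Lemmas 3.1 and 3.2, the new objective is smooth near that point and its Hessian $B$ is nonsingular. So $B$ is positive definite. But (3.1) gives $\nu(B)\ge\kappa+1-q\ge1$, a contradiction.

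For (d), we may assume that $\varphi(x)>0$. The function $h_{x,\lambda_0}$ is positive on a punctured neighborhood of $x$. Hence, for every $\varepsilon>0$, the point $x$ is a strict local minimizer for the inequalities $G+\varepsilon h_{x,\lambda_0}e\le0$, with the same matrix $W(x)$. By (a), it is a global minimizer of that problem. Now let $\varepsilon\to0$. □

The multiplier $\lambda_0$ in (d) exists at every point when $M$ lies on a sphere, because $\|y-x\|^2$ then agrees on $M$ with an affine function of $y$.

We now show that the threshold can be read from the inertia of the projected Hessians alone.

**THEOREM 3.9.** *Assume (A1), (A2), and (A3). If $\iota\ge2$, then $\kappa=\iota$. Consequently, for each $p\ge2$, the following statements are equivalent.*

(i) *No system with $p$ linear inequalities has a false minimizer.*

(ii) *No solvable system with $p$ linear inequalities has a false minimizer.*

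(iii) *No nonsingular projected Hessian $H(x,\lambda)$ has its index in $\{1,\dots,p-1\}$.*

**PROOF.** By (2.6), $\kappa\le\iota\le d$. Choose a pair that attains (2.4).

Suppose first that the pairs with nonsingular projected Hessian are dense. All pairs near the chosen one fail to be supporting and satisfy $\nu(H)\le\kappa$. Take one of them with $H$ nonsingular. By Lemma 3.5 its index is positive, so $\iota\le\kappa$.

Suppose next that $M$ is compact. By Lemma 3.4(a) with $C=M$, every linear Morse function has exactly one critical point of index zero. By the definition of $\iota$, it has no other critical point of index less than $\iota$. Thus Lemma 3.7 applies with $s=\iota$. Lemma 3.3(b) gives $\kappa+1$ linear inequalities with a disconnected solution set. Hence $\kappa+1>\iota$.

In both cases $\kappa=\iota$. By Theorem 3.8(a) and (b), each of (i) and (ii) is equivalent to $p\le\kappa$, since the inequality $-1\le0$ can be appended as often as needed. Statement (iii) says that $p\le\iota$. For $p\ge2$, these two conditions are the same. □

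For compact $M$, the same threshold governs the solution set of (1.1) itself. The case $p=1$ is the classical description of the two-piece property.

**THEOREM 3.10.** *Assume (A1) and (A2), let $M$ be compact, and let $p\ge1$. Every system (1.1) with $p$ linear inequalities has a connected or empty solution set if and only if $p\le\kappa$. If $p\le\kappa$ and (1.1) is solvable, then every nonempty set*

$$\{y\in M:\psi(W(y)G(y))\le c\}$$

*is connected, for every violation measure $\psi$.*

**PROOF.** If $p>\kappa$, use Lemma 3.3(b) and append trivial inequalities.

Let $1\le p\le\kappa$. By (2.4), a critical point of a linear Morse function with index less than $\kappa$ is a global minimizer of that function. Almost every linear function has a unique minimizer on $M$, because the support function of $M$ is differentiable almost everywhere. So Lemma 3.7 applies with $s=\kappa$, and the first assertion follows.

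The level set in the second assertion is the union of the sets $\{y\in M:G(y)\le v\}$ over all $v\ge0$ with $\psi(v)\le c$. Each of these sets is connected and contains the solution set of (1.1). □

As a by-product, the exactness theorem of Song and Xia [15, Theorem 4.2] extends to every compact $M$.

**COROLLARY 3.11.** *Assume (A1) and (A2), and let $M$ be compact. Minimizing a linear function subject to at most $\kappa$ two-sided linear constraints gives the same value over $M$ as over its convex hull.*

**PROOF.** The case $\kappa=0$ is clear, so let $\kappa\ge1$. Let $c^Tx$ be the objective. Collect the constrained linear forms, padded with zeros, into a linear mapping $L$. Identify its target space with $\Sigma=\{\eta\in\mathbb R^{\kappa+1}:e^T\eta=0\}$.

Fix $y$ in the convex hull of $M$, and consider the $\kappa+1$ inequalities

$$\varepsilon\,c^T(x-y)\,e+L(x-y)\le0,\qquad\varepsilon>0 .$$

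Their left-hand sides vanish at $y$, so no convex combination of them is positive on $M$. As in the last proof, Lemma 3.7 applies with $s=\kappa$, and it gives a solution $x_\varepsilon\in M$. Adding the inequalities gives $c^Tx_\varepsilon\le c^Ty$.

A limit point $x$ as $\varepsilon\to0$ satisfies $L(x-y)\le0$. Since $L(x-y)\in\Sigma$, we get $Lx=Ly$, and also $c^Tx\le c^Ty$. □

Our last theorem describes the possible values of the threshold. The convexity conclusion is in the spirit of Chern and Lashof [6] and Jonker [11], and the reduction of the codimension follows Kuiper [12].

**THEOREM 3.12.** *Assume (A1), (A2), and (A3). If $M$ is the relative boundary of a closed convex set of dimension $d+1$, then $\kappa=d$. In every other case,*

$$\kappa\le\frac{n-m}{2}. \tag{3.7}$$

**PROOF.** If $M$ is such a boundary, then no $h_{x,\lambda}$ changes sign on $M$. For a pair that is not supporting, $x$ is a maximizer of $h_{x,\lambda}$, and so $\nu(H)=d$. Since $\kappa$ is finite, $\kappa=d$.

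Conversely, suppose that $\kappa>d/2$, so that $\iota>d/2$. If a nonsingular $H(x,\lambda)$ has index $j$, then $H(x,-\lambda)$ has index $d-j$. Hence every nonsingular projected Hessian is definite, and $\iota=d$. It follows that $\kappa=d$, by Theorem 3.9 if $d\ge2$ and by (2.6) if $d=1$.

Fix a pair $(x,\lambda_0)$ with $H(x,\lambda_0)$ positive definite. For any $\lambda$, the matrix $H(x,\lambda)-tH(x,\lambda_0)$ is definite for all but finitely many $t$. This forces $H(x,\lambda)$ to be a multiple of $H(x,\lambda_0)$. So the vectors $\lambda$ with $H(x,\lambda)=0$ form a space of dimension $m-1$.

For such a $\lambda$, the pair $(x,\lambda_0+t\lambda)$ has $\nu(H)=0<\kappa$, so it is supporting for every real $t$. Thus $h_{x,\lambda}$ vanishes on $M$. Consequently $M$ is a hypersurface in an affine subspace $E$ of dimension $d+1$.

Let $S$ be the set of points of $M$ whose tangent hyperplane in $E$ has $M$ on one side. This set is closed and contains $x$. At a point outside $S$, the normal height function takes both signs on $M$. Its Hessian $H$ therefore satisfies $\nu(H)=\nu(-H)=d$, that is, $H=0$. So the tangent hyperplane is constant on each component of $M\setminus S$, and on its closure. Since $M$ is connected, such a component would have a boundary point in $S$, and then it would itself lie in $S$. Hence $S=M$.

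Thus $M$ lies in the boundary, taken in $E$, of its closed convex hull $K$. The manifold $M$ is connected and is not flat, so $K$ has interior points in $E$ and is not a slab. Therefore $\partial K$ is a connected topological manifold of dimension $d$. The set $M$ is closed in $\partial K$, and it is open in $\partial K$ by invariance of domain. So $M=\partial K$. □

**EXAMPLE 3.13.** If $F$ is quadratic and $Q=\sum_i\lambda_i\nabla^2f_i$, then $h_{x,\lambda}(y)=\frac12(y-x)^TQ(y-x)$ on $M$. Hence a pair is supporting whenever $Q$ is positive semidefinite.

(a) Let $M$ be the product of the unit spheres of dimensions $k$ and $d-k$, where $1\le k\le d/2$. With the equations suitably scaled, $H=\operatorname{diag}(\lambda_1I_k,\lambda_2I_{d-k})$. The pair is supporting exactly when $\lambda\ge0$, so $\kappa=k$. Thus every positive integer allowed by (3.7) occurs.

(b) Let $M=\{X\in\mathbb R^{\ell\times k}:X^TX=I\}$ with $\ell>k$. After an orthogonal change of the columns, the multiplier is a diagonal matrix $\operatorname{diag}(s_1,\dots,s_k)$. Write a tangent vector as $X\Omega+X_\perp Y$, where $\Omega$ is skew-symmetric, $[X\ X_\perp]$ is orthogonal, and $Y$ has columns $Y_j$. The quadratic form of $H$ is

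$$\sum_{i<j}(s_i+s_j)\Omega_{ij}^2+\sum_js_j\|Y_j\|^2 .$$

A pair that is not supporting has some $s_j<0$, and so $\nu(H)\ge\ell-k$. The choice $s=(-1,2,\dots,2)$ gives equality and positive index. Hence $\kappa=\ell-k$. By Theorem 3.8(d), with at most $\ell-k$ inequalities every local minimizer of (1.2) is global. This fails for some solvable system with $\ell-k+1$ inequalities.

(c) Let $M=\{X\in\mathbb R^{\ell\times\ell}:\det X=1\}$ with $\ell\ge2$. At $X=I$, the quadratic form of $H$ is $-\lambda\operatorname{tr}(V^2)$ on the matrices $V$ of trace zero. By left multiplication, its inertia is the same at every point. For $\lambda\neq0$ the form is definite on the skew-symmetric matrices, and definite of the opposite sign on the symmetric ones. Hence $\kappa=\ell(\ell-1)/2$.

**4. Concluding remarks.** For every smooth regular system of equations, we have found the number of linear inequalities that formulation (1.2) tolerates. For $p\le\kappa$ and almost all data, one eigenvalue computation settles the doubt raised at the end of [8]. At a stationary point that does not solve (1.1), either the matrix (2.3) supplies a direction of negative curvature or the system has no solution. With one more inequality this test can fail, and no change of the violation measure removes the trap of Lemma 3.3.

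Smooth nonlinear inequalities can be brought into our setting by adding the equations $y=G(x)$ and imposing $y\le0$. This leaves (1.2) unchanged. The relevant threshold is then that of the enlarged equations.

Three limitations should be noted. First, the results concern problem (1.2). We have not shown that the Gauss-Newton iteration of [8] avoids saddle points without a curvature test. Second, strictness cannot be dropped from Theorem 3.8(a) in general: on a convex hypersurface with a flat face, one inequality can make the interior points of that face nonglobal local minimizers.

Third, a positive threshold can be fragile. Suppose that a nonzero linear function $\xi^Ty$ has two minimizers $x_1$ and $x_2$ on $M$. Take a smooth compactly supported function $\chi$ with $\chi(y)=\|y-x_1\|^2$ near $x_1$ and $\chi(x_2)<0$. For small $\varepsilon>0$, the deformation $y\mapsto y+\varepsilon\chi(y)\xi$ makes $x_1$ a nondegenerate, nonglobal local minimizer of $\xi^Ty$. The deformed equations therefore have $\kappa=0$.
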